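# The Hiring Floor: How Many Groups Survive the Feedback Loop of Statistical Discrimination?

Claude

*Autonomous unpublished manuscript*

We ask how many groups a firm can keep hiring from when its ability to evaluate a group depends on its recent hires from that group. We study the competition model of Baek and Makhdoumi with any number of groups of any sizes. From almost every initial condition, each group, with at most one exception, ends up either excluded or hired at no less than an explicit *floor* rate. When noise is inversely proportional to past hires, the floor tends to 11.7% as groups become small. A firm that hires 2% of a finely divided pool therefore excludes more than 82% of it, although all groups are equally skilled. We then determine which sets of groups a temporary intervention can sustain. If the learning exponent is at most two, one round of demographic parity within a set sustains that set whenever any temporary intervention robustly does. This fails for every larger exponent. In contrast, one round of parity across too many groups permanently gives all positions to the largest group.

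## 1. Introduction

Firms learn to evaluate applicants from the people they hire. Baek and Makhdoumi (2025) formalize this idea in a model where the signal of an applicant's skill is less noisy if the firm recently hired from the applicant's group. A group that starts with too few hires is then gradually shut out. Without competition between groups, they show that a short intervention can undo the damage, and that demographic parity suffices whenever a favorable steady state exists.

Their analysis of competition covers two groups. However, a firm that distinguishes applicants by college, region, or combinations of demographic attributes faces hundreds of groups and has a fixed number of openings. This motivates our question:

*Can a firm hire a little from each of many groups, and if not, how many groups can it keep?*

The answer is not apparent from the model. The hiring threshold adjusts to fill the openings, so equal treatment of identical groups is a steady state however many groups there are. We show that a selective firm with many groups almost never reaches that state.

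**Model summary.** All groups have the same skill distribution. In each round, the firm fills a fixed capacity with the applicants of highest expected skill. If it hires a mass $m$ from a group, that group's noise variance in the next round is $m^{-b}$. We call $b$ the *learning exponent*; $b=1$ is the usual statistical rate.

### 1.1. Summary of Results

**The hiring floor.** The process converges for any number of groups (Proposition 1). From almost every initial condition, all surviving groups but at most one are hired at or above a floor that depends only on their size and on $b$ (Theorem 1).

**Group size.** If $b\le2$, the exception must be strictly smaller than every other survivor (Theorem 2). For identical groups, this determines how many can coexist.

**Interventions.** For $b\le 2$, we give the exact capacity needed to sustain any set of groups, and we show that one round of parity within the set is an optimal temporary intervention (Theorem 3). The condition $b\le2$ is sharp (Proposition 3). Parity across too many groups leaves a single survivor (Theorem 4).

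### 1.2. Implications

**Exclusion without historical disadvantage.** At a selective firm with many groups, history determines which groups are excluded, but almost no history avoids exclusion. This offers one explanation for recruiting that concentrates on a short list of target schools.

**Limits of drastic interventions.** A temporary intervention only changes the initial condition, so it cannot remove the floor. When capacity is too small, retaining every group requires a permanent policy or a change in how the firm learns.

### 1.3. Related Literature

**Relation to the Baek–Makhdoumi model.** The model and the function $T_g$ below are due to Baek and Makhdoumi (2025). For two competing groups, they prove convergence, exclusion at sufficiently small capacity, and coexistence at sufficiently large capacity (their Proposition 4 and Theorems 3–5). Their parity result (Proposition 3) assumes no competition. Our exact capacity threshold and our parity results go beyond theirs even for two groups.

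**Statistical discrimination.** Phelps (1972), Cornell and Welch (1996), and Emelianov et al. (2022) study exogenous differences in signal quality. Information is endogenous in Che et al. (2020) and Komiyama and Noda (2024). In other models, Hu and Chen (2018) show that a short-term parity constraint can have lasting benefits, while Coate and Loury (1993) and Liu et al. (2018) show that parity can do harm.

**Feedback with many groups.** Hashimoto et al. (2018) show that user retention can destabilize a fair fixed point. Saig and Rosenfeld (2025) use a potential function to show that ideal retraining leaves a single surviving group, and they exhibit coexistence under practical learners. In those models, users decide whether to participate. Here the population is fixed, and a capacity constraint determines which sets of groups coexist.

**Techniques.** Our potential function follows the concave–convex procedure (Yuille and Rangarajan 2003). We pass from instability to almost every initial condition as in Lee et al. (2016). The principle that at most one unit can sit on an unstable branch is known for chains of bistable springs (Puglisi and Truskinovsky 2000), and a related argument limits city sizes from below (Henderson 1974). The main new ingredients are a Gaussian inequality (Lemma 2) and a comparison principle for trajectories that start at parity (Proposition 2).

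Section 2 describes the model, Section 3 analyzes steady states, and Section 4 studies interventions. Section 5 considers learning across groups, and Section 6 concludes. Proofs are in the Appendix.

## 2. Model

There are $n\ge2$ groups. In each round, group $g$ supplies a new continuum of applicants of mass $P_g>0$, with $\mathcal N(0,1)$ skills. We write $P(S)=\sum_{g\in S}P_g$, and $P_{\min},P_{\max}$ for the extreme sizes.

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Let $z(q)=\bar\Phi^{-1}(q)$, and let $R=\bar\Phi/\phi$ be the Mills ratio.

**Hiring rule and noise dynamics.** Let $m_t(g)$ be the mass hired from group $g$ at time $t$, so that its *hiring rate* is $m_t(g)/P_g$. At time $t+1$, the firm observes skills in this group with independent Gaussian noise of variance $m_t(g)^{-b}$, where $b>0$. It hires the mass $C>0$ of applicants with the highest posterior means. Hence

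$$
m_{t+1}(g)=P_g\,\bar\Phi\big(\tau_{t+1}\,r(m_t(g))\big),\qquad r(m)=\sqrt{1+m^{-b}}, \tag{1}
$$

where the threshold $\tau_{t+1}$ makes total hires equal to $C$.

We assume that the overall hiring rate $c=C/P([n])$ is below $1/2$, so thresholds are positive. We also assume that no set $S$ has $P(S)=2C$ exactly, which rules out a limiting threshold of zero.

**Initialization and steady states.** An initial condition is a point of
$$\Delta=\Big\{m:\ 0<m(g)<P_g,\ \sum_g m(g)=C\Big\}.$$
We also allow the process to start from a state supported on a set $S$ with $P(S)>2C$. Groups outside $S$ then have infinite noise and remain at zero.

A *steady state* is a fixed point of (1) with a positive threshold. Its *survivors* are the groups with positive hires, and the other groups are *excluded*. It is *stable* if it attracts all nearby points of $\Delta$. It is *attainable* if it attracts a subset of $\Delta$ of positive Lebesgue measure. Stable states are attainable.

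**Interventions.** A temporary intervention overrides the firm for finitely many rounds and leaves a new initial condition. Only attainable states can be reached in a way that tolerates small errors in that condition. *Parity within $S$* is the one-round intervention that hires every group in $S$ at rate $C/P(S)$.

## 3. Steady State Analysis with Many Groups

The threshold at which group $g$ reproduces its current hires is

$$
T_g(m)=\frac{z(m/P_g)}{r(m)},\qquad 0<m<P_g/2 .
$$

A state is steady exactly when $T_g(m(g))$ has the same value for all survivors.

**Lemma 1.** *The function $T_g$ tends to zero at both ends of its domain. There is a point $\mu(P_g)$ such that $T_g'>0$ below it and $T_g'<0$ above it. The rate $\underline q(P)=\mu(P)/P$ is the unique solution in $(0,1/2)$ of*

$$
\frac{b\,z(q)}{R(z(q))}=2\big(1+(Pq)^b\big). \tag{2}
$$

*Moreover, $\underline q$ is decreasing and $\mu$ is increasing in $P$. As $P\to0$, $\underline q(P)$ tends to the solution of $b\,z(q)=2R(z(q))$. As $P\to\infty$, $\mu(P)\sim(b\log P)^{1/b}$.*

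We call $\underline q(P_g)$ the *floor* of group $g$. For $0<\tau\le\max T_g$, we write $m_g^-(\tau)\le\mu(P_g)\le m_g^+(\tau)$ for the two solutions of $T_g(m)=\tau$.

With two groups, the state is one-dimensional and convergence follows from monotonicity. For more groups, we show that $\sum_g\int_0^{m(g)}\log T_g$ increases along trajectories.

**Proposition 1.** *There are at most countably many steady states, and every trajectory converges to one of them. Hence almost every initial condition converges to an attainable steady state.*

### 3.1. The Hiring Floor

**Theorem 1.** *In every attainable steady state, at most one survivor is hired at a rate below its floor. Consequently, the set $S$ of survivors satisfies*

$$
\frac{P(S)}{P([n])}\le\frac{c}{\underline q(P_{\max})}+\frac{P_{\max}}{P([n])},
\qquad
|S|\le1+\frac{C}{\mu(P_{\min})}.
$$

Below the floor, one extra hire today produces more than one extra hire tomorrow at a fixed threshold. The common threshold can adjust to offset this for one group, but it cannot offset a transfer between two such groups.

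The following table gives rounded values for $b=1$.

| Group size $P$ | $\to0$ | 1 | 12 | 210 |
|---|---|---|---|---|
| Floor $\underline q(P)$ | 11.7% | 10.3% | 5.3% | 1.0% |
| Share of skill variance explained by the signal at the floor | 0 | 0.09 | 0.39 | 0.68 |

If a fixed pool is divided into ever smaller groups, the first bound tends to approximately $c/0.117$. For $c=2\%$, more than 82% of applicants then belong to excluded groups.

Growth of the pool also reduces diversity. If all groups grow while $C$ stays fixed, then eventually $\mu(P_{\min})>C$, and exactly one group survives.

### 3.2. Impact of Group Size

We next identify the group that can be the exception in Theorem 1.

**Theorem 2.** *Suppose $b\le2$. In an attainable steady state, a survivor below its floor is strictly smaller than every other survivor. Moreover, survivors of equal size have equal hiring rates, and larger survivors have strictly higher rates.*

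The proof rests on the following inequality, which says that at every level $T_g$ rises more steeply than it falls.

**Lemma 2.** *Suppose $b\le2$. If $m_1<m_2$ and $T_g(m_1)=T_g(m_2)$, then $T_g'(m_1)+T_g'(m_2)>0$.*

For identical groups, it follows that the bounds of Theorem 1 are essentially tight.

**Corollary 1.** *Suppose $b\le2$, all groups have size $P$, and $2\le k\le n$. If $2C/P<k<C/\mu(P)$, there is a stable steady state with $k$ survivors. An attainable one exists only if $2C/P<k\le C/\mu(P)$.*

For example, take $b=1$, $C=15$, and 100 groups of size 12. The possible numbers of survivors are exactly $3,4,\dots,23$.

## 4. Interventions

### 4.1. Parity Within a Set Is Optimal

Fix a set $S$ with $P(S)>2C$, and let $s$ be a smallest group in $S$. For $x\in(0,P_s/2)$, define $m^{[x]}$ to be zero outside $S$, and for $g\in S$ let

$$
m^{[x]}(g)=\begin{cases}x&\text{if }P_g=P_s,\\ m_g^+(T_s(x))&\text{if }P_g>P_s.\end{cases}
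$$

In the second case $T_g(x)>T_s(x)$, so $m^{[x]}(g)$ exists and exceeds both $x$ and $\mu(P_g)$. Let $G_S(x)=\sum_g m^{[x]}(g)$. Then $m^{[x]}$ is a steady state exactly when $G_S(x)=C$. This scalar equation determines whether parity succeeds.

**Proposition 2.** *Let $b>0$, and impose parity within $S$. If $G_S(x)=C$ has a solution, the process converges to $m^{[\bar x]}$, where $\bar x$ is the largest solution. Otherwise, group $s$ is excluded in the limit.*

If $s$ is the unique smallest group in $S$, call every $x\in(0,P_s/2)$ *admissible*. Otherwise, call $x$ admissible when $\mu(P_s)\le x<P_s/2$. The *critical capacity* of $S$ is

$$
C^*(S)=\inf\{G_S(x):x\text{ admissible}\}.
$$

**Theorem 3.** *Suppose $b\le2$, and fix the group sizes. For all but countably many $C$, the following are equivalent for every $S$ with $P(S)>2C$:*

1. *$S$ is the set of survivors of an attainable steady state.*
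2. *$C>C^*(S)$.*
3. *Parity within $S$ leads to a stable steady state whose set of survivors is $S$.*

*In that case, the state reached by parity maximizes the lowest hiring rate in $S$ among all attainable states with survivors $S$.*

Thus, if one round of parity does not stably sustain a set of groups, no longer or more drastic temporary intervention does. The restriction on $b$ in Theorems 2 and 3 cannot be relaxed.

**Proposition 3.** *For every $b>2$, there are two groups and an interval of capacities for which both of the following hold:*

- *There is a stable steady state in which both groups survive and the smaller group has the higher hiring rate.*
- *Parity across the two groups leads to the exclusion of the smaller group.*

### 4.2. Parity Across Too Many Groups

One might hope to impose parity across all groups and let the process retain as many as it can. The next result shows that it may retain only one.

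**Theorem 4.** *Fix $b>0$, sizes $0<P_-\le P_+<P_A$, and a capacity $C<P_A/2$. Suppose group $A$ has size $P_A$ and the other $n-1$ groups have sizes in $[P_-,P_+]$. If $n$ is large enough, then two rounds after parity across all groups, group $A$ receives at least $C-1/n$ of the hires. In the limit, it is the only survivor.*

Parity can therefore destroy an arbitrarily diverse steady state. Given $k$, Lemma 1 allows us to choose $P$ and $C$ with $k\mu(P)<C<P/2$. Let all groups have size $P$, except for one that is 1% larger. Any $k$ groups of size $P$ can share the positions equally in a stable state (Lemma 3 in the Appendix). For large $n$, one round of parity across all groups excludes all $k$ of them.

## 5. Extension: What If Hires Are Informative About Other Groups?

Suppose a hire from another group counts as $\epsilon\in(0,1)$ of a hire from one's own group, so that the noise variance is $\big(m+\epsilon(C-m)\big)^{-b}$. Consider $n$ identical groups. Under equal treatment, each has effective data $d=(C/n)(1+\epsilon(n-1))$. The share of this data that is specific to the group is $\omega=(1-\epsilon)/(1+\epsilon(n-1))$.

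**Proposition 4.** *Equal treatment is stable if $\omega\, b\,z(c)/R(z(c))<2(1+d^b)$. It is not attainable if the reverse strict inequality holds.*

For $b=1$ and $c=1\%$, equal treatment is stable whenever $\omega\le0.32$. Sharing information across groups is thus a permanent remedy, and the floor is most relevant where evaluation is largely specific to each group.

## 6. Conclusion

A firm that learns about groups from its recent hires cannot spread those hires arbitrarily thinly. We characterized the resulting floor and, for $b\le2$, the sets of groups that a given capacity can sustain. Demographic parity is an optimal temporary intervention for such a set, but extending it to too many groups can leave only one. How the floor changes under general networks of learning spillovers remains open.

## Appendix A: Proofs for Section 3

### A.1. Preliminary Terms and Results

We use the standard facts that $R'(z)=zR(z)-1<0$, that $zR(z)\to1$ as $z\to\infty$, and that $z(q)^2\sim2\log(1/q)$ as $q\to0$. In particular, $z/R(z)$ increases from $0$ to $\infty$ on $z>0$.

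Let $\psi_g=\log T_g$. With $z=z(m/P_g)$, define

$$
a(m)=-(\log r)'(m)=\frac{b}{2m(1+m^b)},\qquad w_g(m)=P_g\,z\,\phi(z).
$$

Then

$$
\psi_g'(m)=a(m)-\frac1{w_g(m)}=\frac1m\left[\frac{b}{2(1+m^b)}-\frac{R(z)}{z}\right]. \tag{3}
$$

As $m\to P_g/2$, the derivative $T_g'(m)$ has a finite negative limit. As $m\to0$, equation (3) gives $T_g'(m)\sim\frac b2\,z(m/P_g)\,m^{b/2-1}$, so

$$
T_g'(0^+)=\infty\ \text{ if }b\le2,\qquad T_g'(0^+)=0\ \text{ if }b>2. \tag{4}
$$

Let $H_S$ be the space of vectors supported on $S$ whose coordinates sum to zero, and let $H=H_{[n]}$.

**Lemma 3.** *Let $m^*$ be a steady state with survivors $S$, and let $Q(v)=\sum_{g\in S}\psi_g'(m^*(g))\,v_g^2$. If $Q$ is negative definite on $H_S$, then $m^*$ is stable. If $Q(v)>0$ for some $v\in H_S$, then $m^*$ is not attainable.*

*Proof.* Extend $\bar\Phi(\tau r(x))$ by zero to $x\le0$. For $\tau>0$, the extension is $C^1$ and both partial derivatives vanish at $x=0$, because Gaussian tails decay faster than any power. By the implicit function theorem, the update map $F$ extends to a $C^1$ map near $m^*$.

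Write $a_g=a(m^*(g))$ and $w_g=w_g(m^*(g))$. The Jacobian $J$ of $F$ at $m^*$ satisfies $(Jv)_g=0$ for $g\notin S$, and

$$
(Jv)_g=w_g\left(a_gv_g-\frac{\sum_{h\in S}w_ha_hv_h}{\sum_{h\in S}w_h}\right),\qquad g\in S. \tag{5}
$$

The $S$-block of $J$ is a positive semidefinite matrix times a positive diagonal matrix. Hence $J$ is diagonalizable with nonnegative eigenvalues. Its range lies in $H_S$, and for $u,v\in H_S$,

$$
\sum_{g\in S}\frac{(Ju)_gv_g}{w_g}=\sum_{g\in S}a_gu_gv_g .
$$

The largest eigenvalue is therefore the maximum of $\sum a_gv_g^2\big/\sum (v_g^2/w_g)$ over nonzero $v\in H_S$, or zero if $|S|=1$. By (3), it is below one when $Q$ is negative definite, which proves stability.

Now suppose $Q(v)>0$ for some $v\in H_S$, so that some eigenvalue exceeds one. Let $\lambda$ be the smallest such eigenvalue. Give $H$ an inner product in which an eigenbasis of $J|_H$ is orthonormal. Write $v=v^++v^-$, where $v^+$ is the component on eigenvalues above one.

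Fix $0<\eta<(\lambda-1)/4$ and a closed ball about $m^*$ in $m^*+H$ on which $\|DF-J\|\le\eta$. Let $N$ be the closed set of points whose orbits remain in this ball. If two points of $N$ differ by $v\ne0$ with $|v^-|\le|v^+|$, their images differ by a vector $y$ with

$$
|y^+|\ge(\lambda-2\eta)|v^+|>(1+2\eta)|v^+|\ge|y^-|.
$$

Iterating, the orbits separate exponentially, which is impossible in a ball. Thus each line parallel to a fixed eigenvector for $\lambda$ meets $N$ at most once. By Fubini's theorem, $N$ is null.

The basin of $m^*$ lies in $\bigcup_tF^{-t}(N)$. At any $m\in\Delta$, the Jacobian has the form (5) with $S=[n]$ and with $w_g$ evaluated at $F(m)$. It is injective on $H$, because a vector in its kernel has $a_gv_g$ constant and so can sum to zero only if it vanishes. Hence $F:\Delta\to\Delta$ is a local diffeomorphism, and preimages of null sets are null. ∎

### A.2. Main Proofs

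**Proof of Lemma 1.** The limits of $T_g$ follow from $z(1/2)=0$ and $T_g(m)\le z(m/P_g)m^{b/2}$. The bracket in (3) decreases strictly from $b/2$ to $-\infty$, and its zero is given by (2).

The left side of (2) decreases in $q$, while the right side increases in $q$ and $P$. Hence $\underline q$ decreases in $P$ and has the stated limit as $P\to0$. The left side evaluated at $\underline q(P)$ then increases in $P$, and so does $\mu$.

As $P\to\infty$, a bounded $\mu$ would make only the left side of (2) diverge. So $\mu\to\infty$, and (2) gives $\mu^b\sim b\log(P/\mu)$. This implies $\log\mu=o(\log P)$, and hence $\mu^b\sim b\log P$. ∎

**Proof of Proposition 1.** *Countability.* A steady state is determined by its survivors $S$, a sign for each survivor, and a threshold $\tau\in(0,\bar\tau]$, where $\bar\tau=\min_{g\in S}\max T_g$. The threshold solves

$$
M(\tau):=\sum_{g\in S}m_g^{\pm}(\tau)=C .
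$$

The function $M$ is real analytic on $(0,\bar\tau)$. If all signs agree, it is strictly monotone. Otherwise, by (4), as $\tau\to0$ its derivative tends to a negative number if $b\le2$, and to $+\infty$ if $b>2$. So $M$ is never constant, and the equation has at most countably many solutions.

*Convergence.* We discard groups that start at zero. For $t\ge1$, we have $0<m_t(g)<P_g/2$. On this region, define

$$
\Psi_1(m)=\sum_g\int_0^{m(g)}\log z(x/P_g)\,dx,\qquad \Psi_2(m)=\sum_g\int_0^{m(g)}\log r(x)\,dx .
$$

Both are bounded, since the singularities of the integrands are at most logarithmic. The function $\Psi_2$ is concave. The Hessian of $\Psi_1$ is diagonal, with entries $-1/w_g\le-1/P_{\max}$.

By (1), every coordinate of $\nabla\Psi_1(m_{t+1})-\nabla\Psi_2(m_t)$ equals $\log\tau_{t+1}$. This vector is orthogonal to $v=m_{t+1}-m_t$. Hence $\Psi=\Psi_1-\Psi_2$ satisfies

$$
\Psi(m_{t+1})-\Psi(m_t)\ge\big(\nabla\Psi_1(m_{t+1})-\nabla\Psi_2(m_t)\big)\cdot v+\frac{|v|^2}{2P_{\max}}=\frac{|v|^2}{2P_{\max}} .
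$$

Therefore $m_{t+1}-m_t\to0$, and the set of limit points of the bounded sequence $(m_t)$ is connected.

If $m_{t_k}\to m^*$, then (1) gives $\tau_{t_k+1}\to T_g(m^*(g))$ for each $g$ in the support $S$ of $m^*$, where we set $T_g(P_g/2)=0$. This common limit is positive, since otherwise $P(S)=2C$. So every limit point is a steady state. A countable connected subset of $\mathbb R^n$ is a single point, which proves convergence.

Finally, the basins of the states that are not attainable form a countable union of null sets. ∎

**Proof of Theorem 1.** If two survivors $g,h$ are below their floors, then $\psi_g'$ and $\psi_h'$ are positive at the steady state. A transfer between $g$ and $h$ makes $Q$ positive, so Lemma 3 shows that the state is not attainable.

Hence all survivors but at most one satisfy $m^*(g)\ge\mu(P_g)$. By Lemma 1, this quantity is at least $P_g\,\underline q(P_{\max})$ and at least $\mu(P_{\min})$. Summing gives both bounds. ∎

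**Proof of Theorem 2.** Let $m^*$ be attainable, with threshold $\tau$. Suppose a survivor $g$ is below its floor and another survivor $h$ has $P_h\le P_g$. We show that $\psi_g'(m^*(g))+\psi_h'(m^*(h))>0$, which contradicts Lemma 3.

This is immediate unless $m^*(h)>\mu(P_h)$. In that case, let $x=m_h^-(\tau)$. Since $T_g(x)\ge T_h(x)=\tau$, we have $m^*(g)=m_g^-(\tau)\le x$.

At level $\tau$ we have $z=\tau r(m)$. After this substitution, the bracket in (3) is a decreasing function of $m$ that does not depend on the group, and it is positive at $x$. Therefore

$$
\psi_g'(m^*(g))\ge\psi_h'(x)>-\psi_h'(m^*(h)),
$$

where the last inequality is Lemma 2. This proves the first statement.

Distinct survivors of equal size are thus both at $m^+_g(\tau)$. If $P_g>P_h$, then $T_g(m^*(h))>\tau$, so $m^*(h)<m_g^+(\tau)=m^*(g)$. By (1), $g$ has the higher hiring rate. ∎

**Proof of Corollary 1.** By Theorem 2, an attainable state gives each of its $k$ survivors a mass $C/k\in[\mu(P),P/2)$. Conversely, if $C/k\in(\mu(P),P/2)$, this allocation is a steady state with all $\psi_g'<0$. It is stable by Lemma 3. ∎

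### A.3. Proof of Lemma 2

Write $P=P_g$, $q_i=m_i/P$, and $z_i=z(q_i)$, so that $z_1>z_2$.

*Step 1: Reduction to a power law.* Let $e(q)=\frac{b}{2(1+(Pq)^b)}$. By (3), we must show that

$$
\sum_{i=1,2}\left(\frac{e(q_i)}{q_i}-\frac1{z_i\phi(z_i)}\right)>0. \tag{6}
$$

Let $\beta\in(0,1)$ be the average of $e$ on $[q_1,q_2]$ with respect to $dq/q$. Integrating (3) and using $T_g(m_1)=T_g(m_2)$ gives $\log(z_1/z_2)=\beta\log(q_2/q_1)$. Hence $U(q_1)=U(q_2)$, where

$$
U(q)=q\,z(q)^p,\qquad p=1/\beta>1 .
$$

Since $b\le2$, $e$ is a decreasing convex function of $q^2$. Let $\ell$ be its chord between $q_1^2$ and $q_2^2$. The logarithmic mean is at least the geometric mean, so

$$
\beta\le\ell\left(\frac{q_2^2-q_1^2}{2\log(q_2/q_1)}\right)\le\ell(q_1q_2)=\frac{q_2e(q_1)+q_1e(q_2)}{q_1+q_2}.
$$

Equivalently, $\sum_ie(q_i)/q_i\ge\beta\sum_i1/q_i$. The left side of (6) is therefore at least $\beta\sum_iU'(q_i)/U(q_i)$. It suffices to prove that, for each fixed $p>1$, every pair $q_1<q_2$ with $U(q_1)=U(q_2)$ satisfies $U'(q_1)+U'(q_2)>0$.

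*Step 2: Derivatives of $U$.* In terms of $z=z(q)$, we have $U'=z^{p-1}(z-pR)$ and $U''=-pV(z)$, where

$$
V(z)=\frac{z^{p-2}L(z)}{\phi(z)},\qquad L(z)=2z-(p-1+z^2)R(z).
$$

Thus $U$ is unimodal, with its peak at the solution $z_*$ of $z=pR(z)$. Differentiating in $z$ gives

$$
L'=(p+1+z^2)(1-zR)>0,\qquad V'=\frac{z^{p-3}}{\phi}\Big[(p-2+z^2)L+zL'\Big].
$$

Also $L(z_*)=z_*(p+1-z_*^2)/p>0$, because $z_*^2=pz_*R(z_*)<p$.

We claim that $V'(z)>0$ whenever $L(z)\ge0$ and either $p\ge2$ or $z\ge1/2$. This is clear if $p-2+z^2\ge0$. Otherwise, $z\in[1/2,1)$ and

$$
0<2-p-z^2\le1-z^2,\qquad 0\le L\le2z-z^2R,\qquad L'\ge(2+z^2)(1-zR).
$$

The bracket in $V'$ is then at least $z^2\big[3z-(1+2z^2)R\big]$. This is positive, since on $[1/2,1]$ we have $1+2z^2\le3z$ and $R\le R(1/2)=0.876\ldots<1$.

*Step 3: If $U(q_1)=U(q_2)$, then $V(z_1)>V(z_2)$.* Since $z_1>z_*$, we have $V(z_1)>0$. We may therefore assume $L(z_2)>0$, so that $L>0$ on $[z_2,\infty)$. If $p\ge2$ or $z_2\ge1/2$, Step 2 gives the result.

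It remains to treat $p<2$ and $z_2<1/2$. Since $R(1/2)>1/2$, we have $z_*>1/2$, and so

$$
U(q_2)<U(\bar\Phi(1/2))\le\tfrac12\bar\Phi(1/2)<0.155<\bar\Phi(1)=U(\bar\Phi(1)).
$$

Unimodality implies $z_1>1$. Using Step 2, $R(1)=0.655\ldots$, and $\phi(1)=0.241\ldots$, we obtain

$$
V(z_1)>V(1)=\frac{2-pR(1)}{\phi(1)}>5.5-2.8(p-1).
$$

At $z=z_2$ we have $z^{p-1}\le1$, $R>0.87>z$, and $\phi<0.4$. Hence

$$
V(z_2)\le\frac{2-zR}{\phi}-(p-1)\frac{R}{z\phi}\le2\sqrt{2\pi}\,e^{z(z-R)/2}-4(p-1)<5.1-4(p-1),
$$

which is less than $V(z_1)$.

*Step 4: Integration.* For $0<u<\max U$, let $q_1(u)<q_2(u)$ solve $U(q)=u$, and set

$$
D(u)=U'(q_1(u))^2-U'(q_2(u))^2 .
$$

Then $D'(u)=2\big(U''(q_1)-U''(q_2)\big)<0$ by Step 3, and $D(u)\to0$ as $u\to\max U$. Hence $D>0$. Since $U'(q_1)>0>U'(q_2)$, this gives $U'(q_1)+U'(q_2)>0$. ∎

## Appendix B: Proofs for Sections 4 and 5

**Proof of Proposition 2.** Let parity be imposed at time $0$. All groups in this proof belong to $S$.

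*Step 1: The form of the limit.* If $P_g\ge P_h$ and $g$ has the weakly higher hiring rate, then $m_t(g)\ge m_t(h)$. By (1), $g$ again has the weakly higher rate in the next round. The limit $m_\infty$, which exists by Proposition 1, therefore satisfies $m_\infty(g)\ge x_\infty:=m_\infty(s)$, with equality when $P_g=P_s$.

Suppose $x_\infty>0$ and $P_g>P_s$. Then $T_g(m_\infty(g))=T_s(x_\infty)<T_g(x_\infty)$, and $m_\infty(g)\ge x_\infty$ forces $m_\infty(g)=m_g^+(T_s(x_\infty))$. So either $x_\infty=0$, or $m_\infty=m^{[x_\infty]}$ and $G_S(x_\infty)=C$.

*Step 2: Comparison.* It remains to show that $x_\infty\ge x$ for every solution $x$ of $G_S(x)=C$. Let $m^*=m^{[x]}$, with threshold $\tau^*$, and let $z_g^*=z(m^*(g)/P_g)=\tau^*r(m^*(g))$. Since $m^*(g)\ge x$, we have $z_g^*\le z_s^*$. Define

$$
\delta_t(g)=\log\frac{z(m_t(g)/P_g)}{z_g^*},\qquad
h_g(\delta)=\log\frac{r\big(P_g\bar\Phi(z_g^*e^\delta)\big)}{r(m^*(g))}.
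$$

Then (1) becomes

$$
\delta_{t+1}(g)=\log(\tau_{t+1}/\tau^*)+h_g(\delta_t(g)).
$$

We have $h_g(0)=0$ and

$$
h_g'(\delta)=\frac{b\,z}{2R(z)(1+m^b)}>0,\qquad\text{where } z=z_g^*e^\delta,\quad m=P_g\bar\Phi(z).
$$

At any common $\delta$, group $s$ has the largest $z$ and the smallest $m$. So $h_g'\le h_s'$, and hence $h_g(\delta)\ge h_s(\delta)$ for $\delta\le0$.

We prove by induction that $\delta_t(s)=\min_g\delta_t(g)$. This holds at $t=0$, because all rates are equal and $z_s^*$ is largest. Suppose it holds at time $t$. Both $m_t$ and $m^*$ have total mass $C$, so the minimum $\delta_t(s)$ is at most zero. Therefore

$$
h_g(\delta_t(g))\ge h_g(\delta_t(s))\ge h_s(\delta_t(s)),
$$

which completes the induction. In particular, $\delta_t(s)\le0$ for all $t$, that is, $m_t(s)\ge x$. ∎

**Proof of Theorem 3.** Each $G_S$ is real analytic, is less than $P(S)/2$, and tends to $P(S)/2$ as $x\to P_s/2$. It is thus nonconstant and has at most countably many critical values. We exclude these values and the values $C^*(S)$, for all $S$.

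Clearly (3) implies (1). By Theorem 2, every attainable state with survivors $S$ equals $m^{[x]}$ for an admissible $x$. So (1) implies $C\ge C^*(S)$, and hence (2). The lowest hiring rate in $m^{[x]}$ is $x/P_s$, so Proposition 2 also gives the final statement of the theorem.

Now assume (2), and choose an admissible $x_0$ with $G_S(x_0)<C$. The equation $G_S(x)=C$ has a largest solution $\bar x>x_0$, and parity leads to $m^{[\bar x]}$. Since $G_S>C$ to the right of $\bar x$ and $C$ is not a critical value, $G_S'(\bar x)>0$.

At this state, $\psi_g'<0$ whenever $P_g>P_s$. If $\bar x>\mu(P_s)$, then $\psi_g'<0$ for all $g\in S$, and Lemma 3 gives stability. Otherwise, admissibility of $x_0$ implies that $s$ is the unique smallest group. In that case $\psi_s'\ge0$ and

$$
0<G_S'(\bar x)=1-\psi_s'\sum_{g\ne s}\frac1{|\psi_g'|},
$$

where sums run over $S$. For nonzero $v\in H_S$, we have $v_s=-\sum_{g\ne s}v_g$, and the Cauchy–Schwarz inequality gives

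$$
\psi_s'v_s^2\le\psi_s'\Big(\sum_{g\ne s}\frac1{|\psi_g'|}\Big)\Big(\sum_{g\ne s}|\psi_g'|v_g^2\Big)<\sum_{g\ne s}|\psi_g'|v_g^2 .
$$

So $Q$ is negative definite, and Lemma 3 again gives stability. ∎

**Proof of Proposition 3.** Let $P_A=1$, and choose $P_B$ with $\mu(P_B)>1$, so that $P_B>2$. For small $\tau>0$, consider the steady state $(m_A^+(\tau),m_B^-(\tau))$, whose capacity $C(\tau)$ is the sum of its coordinates.

As $\tau\to0$, the two hiring rates tend to $1/2$ and $0$. Meanwhile, $T_A'$ has a finite negative limit and $T_B'\to0^+$ by (4). For all small $\tau$, we therefore have $\psi_A'+\psi_B'<0$, so the state is stable by Lemma 3. We also have $C'(\tau)>0$, so these capacities fill a subinterval of $(1/2,1)$.

However, $G_{\{A,B\}}(x)>\mu(P_B)>1$ for all $x$. By Proposition 2, parity excludes group $A$. ∎

**Proof of Theorem 4.** Impose parity at time $0$, so that $m_0(g)=cP_g$ with $c\le C/(nP_-)$. Write $z_t(g)=z(m_t(g)/P_g)$ and $u_t=\sum_{g\ne A}m_t(g)$. Throughout, $n$ is large, and constants depend only on $b,P_-,P_+,P_A$, and $C$.

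*Round 1.* The ratio $z_1(g)/z_1(A)=r(cP_g)/r(cP_A)$ tends to $(P_A/P_g)^{b/2}$ uniformly as $c\to0$. For $g\neq A$, it thus lies in a fixed interval $[\theta,\Theta]$ with $\theta>1$.

Some group has hiring rate at most $c$, so $\Theta z_1(A)\ge z(c)\ge\sqrt{\log n}$. In particular, $m_1(A)\le1$. Since $R$ is decreasing, for $g\ne A$ we have

$$
\frac{m_1(g)}{m_1(A)}\le\frac{\phi(\theta z_1(A))}{\phi(z_1(A))}\le n^{-\eta},\qquad \eta=\frac{\theta^2-1}{2\Theta^2}.
$$

*Round 2.* In every round, $m_{t+1}(A)\le C$, so $z_{t+1}(A)\ge\zeta:=z(C/P_A)>0$. Hence

$$
z_{t+1}(g)\ge\zeta\,\frac{r(m_t(g))}{r(m_t(A))}. \tag{7}
$$

We have $r(m)\ge m^{-b/2}$ always, and $r(m)\le\sqrt2\,m^{-b/2}$ for $m\le1$. Therefore

$$
u_2\le nP_A\,\bar\Phi\big(\zeta n^{\eta b/2}/\sqrt2\big)\le1/n .
$$

*Later rounds.* Suppose $u_t\le1/n\le C/2$, and let $\kappa=\zeta/r(C/2)$. By (7) and $n\le1/u_t$,

$$
u_{t+1}\le u_t^{-1}P_A\,\bar\Phi\big(\kappa u_t^{-b/2}\big)\le u_t/2,
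$$

where the last inequality holds for all sufficiently small $u_t$. Hence $u_t\to0$. ∎

**Proof of Proposition 4.** The Jacobian retains the form (5), with $a(m)$ replaced by the positive function $(1-\epsilon)\,a\big(m+\epsilon(C-m)\big)$. At equal treatment, it acts on $H$ as multiplication by

$$
(1-\epsilon)\,a(d)\cdot\frac{C}{n}\cdot\frac{z(c)}{R(z(c))}=\frac{\omega\,b\,z(c)}{2(1+d^b)\,R(z(c))}.
$$

If this number is below one, the state is stable. If it exceeds one, the argument in the proof of Lemma 3 shows that its basin is null. ∎
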